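\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Va}{V}
\newcommand{\DV}{\Delta_{\mathrm{V}}}
\newcommand{\DE}{\Delta_{\mathrm{E}}}

\begin{document}
\title{Sharp conditions and constants in the inequality\\
for the variance of an asymmetric loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A forecast is shifted so as to minimize the expected value of an asymmetric piecewise linear loss.
Yamaguchi, Yamaguchi and Hori showed that this also lowers the variance of the loss when the forecast error is symmetric and unimodal.
We replace symmetry by one scalar equation, which is necessary and sufficient for the conclusion to hold at all cost ratios, and we find exactly how far the equation may fail at a given cost ratio.
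For symmetric unimodal errors, we bound the reduction of the variance from below with the best constant.
We also show that, for unequal costs, unimodality can be dropped from their theorem if and only if the cost ratio is at least $3$.
\end{abstract}

\section{Introduction}
Consider a forecast $\hat{y}$ of a quantity $y$.
Our standing assumptions are the following.
\begin{enumerate}
\item[(I)]
The error $\hat{y} - y$ is modeled by a random variable $Z$ with a density $f$, such that $\Ex[Z^{2}] < \infty$ and $0 < \Pr(Z \leq 0) < 1$.
\item[(II)]
An error $z$ costs $L(z) := k_{1} z_{+} + k_{2} (-z)_{+}$, where $k_{1}, k_{2} > 0$ and $z_{+} := \max\{z, 0\}$.
\end{enumerate}
We call $f$ \emph{unimodal} if it is non-decreasing on $(-\infty, m)$ and non-increasing on $(m, \infty)$ for some $m \in \mathbb{R}$, which need not be $0$.
Let $C$ be a minimizer of $c \mapsto \Ex[L(Z + c)]$.
We measure the effect of correcting $\hat{y}$ to $\hat{y} + C$ by
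$$
\DV := \Va[L(Z)] - \Va[L(Z + C)], \qquad
\DE := \Ex[L(Z)]^{2} - \Ex[L(Z + C)]^{2} \geq 0,
$$
and we put
$$
\tau := \frac{k_{1}}{k_{1} + k_{2}}, \qquad
p := \Pr(Z \leq 0), \qquad
\rho := \frac{p^{2} \Ex[Z_{+}]}{(1 - p)^{2} \Ex[(-Z)_{+}]}.
$$
Our main theorem determines all unimodal errors for which the correction never increases the variance.

\begin{thm}\label{thm:1}
Let $f$ be unimodal. Then
$$
\Va[L(Z + C)] \leq \Va[L(Z)] \quad \text{for all } k_{1}, k_{2} > 0
$$
if and only if $\rho = 1$.
When $\rho = 1$, the inequality is strict unless $C = 0$, and moreover
$$
\DV \geq K \DE, \qquad
K := \frac{p (1 - p)}{p (1 - p) + \bigl( (1 - 2 p) (\tau - p) \bigr)_{+}}.
$$
\end{thm}

The equation $\rho = 1$ holds for every even density.
It also holds for every error whose mean and median are $0$, and for the two-piece densities obtained by stretching the two halves of the graph of an even density horizontally by different factors and normalizing (see, e.g., \cite{GKV}).
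For given $p \neq \tau$ with $(1 - 2p)(\tau - p) \geq 0$, the constant $K$ is best possible.

If the costs are fixed, some deviation from $\rho = 1$ is allowed, and the next theorem says exactly how much.
We state it for $p < \tau$, that is, for $C < 0$.
For $p > \tau$, replace $(p, \tau, \rho)$ by $(1 - p, 1 - \tau, 1/\rho)$.

\begin{thm}\label{thm:2}
Fix $0 < p < \tau < 1$ and $\rho > 0$.
If $\rho \leq 1$, put
$$
\theta := (1 - \rho)(1 - p)^{2}, \quad
u^{*} := \min\{ \tau, 1 - \sqrt{\theta} \}, \quad
\Phi(x) := \int_{p}^{x} v \{ (1 - v)(\tau - v) - \tau \theta \} \, dv.
$$
Then $\Va[L(Z + C)] \leq \Va[L(Z)]$ holds for all unimodal $f$ with these values of $p$ and $\rho$ if and only if either $\rho \geq 1$, or $\rho < 1$ and $\Phi(u^{*}) \geq 0$.
\end{thm}

For example, if the median is $0$ and $k_{1} = 2 k_{2}$, the criterion reads $\Ex[Z_{+}] \geq \frac{199}{252} \Ex[(-Z)_{+}]$.
For centered errors we can strengthen the conclusion of Theorem~\ref{thm:1}.

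\begin{thm}\label{thm:3}
Let $f$ be unimodal.
\begin{enumerate}
\item[(i)]
If $\Ex[Z] = 0$ and $p = \frac{1}{2}$, then for every $c \in \mathbb{R}$,
$$
\Va[L(Z)] - \Va[L(Z + c)] \geq \Ex[L(Z)]^{2} - \Ex[L(Z + c)]^{2}.
$$
Hence every shift that lowers the expected loss also lowers the variance.
\item[(ii)]
If $f$ is even, then
$$
\DV \geq \frac{5 k_{1}^{2} + 14 k_{1} k_{2} + 5 k_{2}^{2}}{3 (k_{1}^{2} + 6 k_{1} k_{2} + k_{2}^{2})} \, \DE.
$$
For $k_{1} \neq k_{2}$, equality holds if and only if $Z$ is uniformly distributed on an interval.
\end{enumerate}
\end{thm}

The last theorem makes no assumption on the shape of $f$.

\begin{thm}\label{thm:4}
Suppose that $\Ex[Z] = 0$, $p = \frac{1}{2}$ and $\kappa := \max\{ k_{1}/k_{2}, k_{2}/k_{1} \} > 1$. Then
$$
\Va[L(Z + C)] \leq \max\left\{ 1, \frac{4}{(\kappa - 1)^{2}} \right\} \Va[L(Z)].
$$
For each $\kappa$, the factor is best possible, even within the class of even densities.
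In particular, $\Va[L(Z + C)] \leq \Va[L(Z)]$ holds for all even $f$ if and only if $\kappa \geq 3$.
\end{thm}

Theorems~\ref{thm:1}--\ref{thm:3} rest on a sign-change property of unimodal densities.
Write
$$
F(t) := \Pr(Z \leq t), \quad S(t) := 1 - F(t), \quad
A(t) := \Ex[(Z - t)_{+}], \quad B(t) := \Ex[(t - Z)_{+}],
$$
and let $J$ be the open interval on which $0 < F < 1$.

\begin{lem}\label{lem:5}
Let $f$ be unimodal, and define
$$
\alpha(t) := F(t)^{2} A(t) - S(t)^{2} B(t).
$$
If $s < t$ are points of $J$ and $\alpha(t) < 0$, then
$$
\alpha(s) < 0 \qquad \text{and} \qquad \frac{F(s)^{2}}{B(s)} \leq \frac{F(t)^{2}}{B(t)}.
$$
In particular, if $\rho \geq 1$, then $\alpha(t) \geq 0$ for all $t \geq 0$.
\end{lem}

The closest earlier work is that of Yamaguchi, Yamaguchi and Hori~\cite{YYH}.
They proved $\DV \geq 0$, with equality only for $k_{1} = k_{2}$, under the additional assumption
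\begin{enumerate}
\item[(I')] $f$ is even and non-increasing on $[0, \infty)$.
\end{enumerate}
Before that, Yamaguchi, Yamaguchi and Nishii~\cite{YYN} had treated generalized Gaussian densities.
Since (I') implies unimodality and $\rho = 1$, both results are contained in Theorem~\ref{thm:1}.
Theorem~\ref{thm:3} sharpens them under (I') itself, and Theorem~\ref{thm:4} shows when the monotonicity in (I') is needed.
Under (I'), the function in \cite[Lemma~2]{YYH} equals $2 \alpha$, so that Lemma~\ref{lem:5} extends the inequality proved there.
From that proof we borrow the idea of comparing a monotone tail of $f$ with a rectangle of the same area.

It is classical that $-C$ is a $\tau$-quantile of $Z$ (see, e.g., \cite{KB}).
The equation $\rho = 1$ has also appeared in another role.
It says that $0$ is a stationary point of $\sqrt{A} + \sqrt{B}$, the function whose empirical version is minimized when the location of an asymmetric Laplace law is fitted by maximum likelihood; see \cite{KKP} and also \cite{BGMP}.

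The loss (II) arises in the purchase of electricity, where a surplus and a shortage are charged at different unit prices \cite{YHI, YYH}.
In that setting, Theorem~\ref{thm:2} gives a buyer with skewed unimodal errors a test for whether the optimal correction is certain not to increase the variance of the loss.
Apart from the prices, the test needs only the probability of a shortage, the mean surplus and the mean shortage.

\section{Proof of results}
Multiplying $L$ or $Z$ by a positive constant does not affect any of the statements.
So we take $k_{1} = \tau$ and $k_{2} = \sigma := 1 - \tau$.
The \emph{reflection} $(Z, c, k_{1}, k_{2}) \mapsto (-Z, -c, k_{2}, k_{1})$ preserves the loss and the constant $K$, and it sends $(p, \tau, \rho)$ to $(1 - p, 1 - \tau, 1/\rho)$.
Put
$$
M(t) := \Ex[L(Z - t)] = \tau A(t) + \sigma B(t), \qquad W(t) := \Va[L(Z - t)], \qquad q := -C.
$$
We have $A' = -S$, $B' = F$ and $\frac{d}{dt} \Ex[L(Z - t)^{2}] = -2 \tau^{2} A + 2 \sigma^{2} B$.
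Therefore $M$ and $W$ are continuously differentiable, and
\begin{equation}\label{eq:der}
M' = F - \tau, \qquad
-W' = 2 \tau F A - 2 \sigma S B = 2 \tau (A B)' + 2 (\tau - \sigma) S B.
\end{equation}
Thus the minimizers of $M$ are the solutions of $F(q) = \tau$.
If $f$ is unimodal, then $f > 0$ on $J \setminus \{m\}$, so that $q$ is unique and is a continuous, strictly increasing function of $\tau$.

We shall use two consequences of \eqref{eq:der}. First, let
$$
N := \tau S^{2} + \sigma F^{2} = F S + (1 - 2 F)(\tau - F) > 0.
$$
Using $\tau - F = \tau S - \sigma F$ and comparing the coefficients of $A$ and $B$, we find
$N (\tau F A - \sigma S B) = F S (\tau - F) M + \tau \sigma \alpha$. That is,
\begin{equation}\label{eq:key}
-W' = -\frac{F S}{N} (M^{2})' + \frac{2 \tau \sigma}{N} \alpha.
\end{equation}
In particular, $W'(t) \leq 0$ whenever $t \leq q$ and $\alpha(t) \geq 0$.

Second, suppose that $q > 0$, and put $Y := \min\{ Z_{+}, q \}$ and $e := \Ex[Y] = A(0) - A(q)$.
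From $B(t) = B(0) + t - \int_{0}^{t} S$ and $\Ex[Y^{2}] = 2 \int_{0}^{q} t S(t) \, dt$, we get
$$
\bigl[ A B \bigr]_{0}^{q} = A(q)(q - e) - B(0) e, \qquad
2 \int_{0}^{q} S B \, dt = 2 B(0) e + \Va[Y].
$$
Hence integration of \eqref{eq:der} gives
\begin{equation}\label{eq:trunc}
\DV = (\tau - \sigma) \Va[Y] + 2 \tau A(q) (q - e) - 2 \sigma B(0) e.
\end{equation}

We now derive the theorems, and prove Lemma~\ref{lem:5} at the end.

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Let $\rho = 1$.
If $\tau = p$, then $C = 0$ and there is nothing to prove.
By reflection we may assume $\tau > p$, so that $q > 0$.
On $[0, q]$ we have $p \leq F \leq \tau$ and $(M^{2})' \leq 0$, and Lemma~\ref{lem:5} gives $\alpha \geq 0$.
The functions $(1 - 2v)_{+}/(1 - v)$ and $(\tau - v)/v$ are non-negative and non-increasing on $[p, \tau]$. Hence, on $[0, q]$,
$$
\frac{N}{F S} \leq 1 + \frac{(1 - 2F)_{+}}{1 - F} \cdot \frac{\tau - F}{F} \leq \frac{1}{K}.
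$$
Now \eqref{eq:key} yields $-W' \geq -K (M^{2})'$, and we integrate over $[0, q]$ to obtain $\DV \geq K \DE$.
Here $\DE > 0$ because the minimizer of $M$ is unique.

Conversely, let $\rho \neq 1$.
By reflection we may assume $\rho < 1$, that is, $\alpha(0) < 0$.
The continuous function
$$
(\tau, t) \mapsto \tau F(t) A(t) - (1 - \tau) S(t) B(t)
$$
equals $\alpha(0)$ at $(p, 0)$, and so it is negative near that point.
As $\tau \downarrow p$, we have $q \downarrow 0$.
Thus, for $\tau$ slightly larger than $p$, \eqref{eq:der} shows that $W' > 0$ on $[0, q]$, and $\DV < 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
If $\rho \geq 1$, then $W' \leq 0$ on $[0, q]$ by Lemma~\ref{lem:5} and \eqref{eq:key}.
Let $\rho < 1$.
Then $0 < \theta < (1 - p)^{2}$ and $u^{*} > p$.
Direct calculation gives
\begin{align}
\Phi'(v) &= \tau v \{ (1 - v)^{2} - \theta \} - \sigma (1 - v) v^{2}, \label{eq:phi1} \\
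\Phi(x) &= \frac{\tau}{2} \Bigl[ \{ (1 - v)^{2} - \theta \} v^{2} \Bigr]_{v = p}^{v = x} + (\tau - \sigma) \int_{p}^{x} (1 - v) v^{2} \, dv. \label{eq:phi2}
\end{align}

\emph{Sufficiency.}
Suppose that $\Phi(u^{*}) \geq 0$.
The function $(1 - v)(\tau - v) - \tau \theta$ decreases on $[p, \tau]$, so $\Phi'$ can change sign there only from positive to negative.
As $\Phi(p) = 0$, it follows that
\begin{equation}\label{eq:pos}
\Phi \geq 0 \quad \text{on } [p, u^{*}].
\end{equation}
Rescale $Z$ so that $2 B(0) = p^{2}$. Then $2 A(0) = (1 - p)^{2} - \theta$.
Let
$$
r := \sup \{ t \in [0, q] : \alpha(t) < 0 \} > 0.
$$
Since $\alpha \geq 0$ on $(r, q]$, we have $W(q) \leq W(r)$ by \eqref{eq:key}.
It remains to show $W(r) \leq W(0)$.

By Lemma~\ref{lem:5}, we have $F^{2} \geq 2 B$ on $[0, r]$.
On this interval define
$$
u := \sqrt{2 B}, \qquad w := 1 - \sqrt{2 A + \theta}.
$$
Then $u(0) = w(0) = p$, $u u' = F$ and $(1 - w) w' = S$.
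Both functions are increasing, and $u \leq F \leq \tau$ gives $u' \geq 1$. Hence
\begin{equation}\label{eq:comp}
(1 - u) u' \geq 1 - u \geq S = (1 - w) w'.
\end{equation}
Integrating, we get $(1 - u)^{2} \leq (1 - w)^{2}$, so that $p \leq w \leq u \leq \tau$.

Suppose first that $u^{*} = \tau$.
By \eqref{eq:der}, \eqref{eq:phi1} and \eqref{eq:comp},
$$
-W' = \tau u u' \{ (1 - w)^{2} - \theta \} - \sigma S u^{2} \geq \Phi'(u) u'.
$$
Thus $W(0) - W(r) \geq \Phi(u(r))$, which is non-negative by \eqref{eq:pos}.

Suppose next that $u^{*} = 1 - \sqrt{\theta}$.
At $x = u^{*}$ the first term in \eqref{eq:phi2} is negative, so $\Phi(u^{*}) \geq 0$ forces $\tau > \sigma$.
The last expression in \eqref{eq:der} gives
$$
W(0) - W(r) = \frac{\tau}{2} \Bigl[ \{ (1 - w)^{2} - \theta \} u^{2} \Bigr]_{t = 0}^{t = r} + (\tau - \sigma) \int_{0}^{r} (1 - w) w' u^{2} \, dt.
$$
Here $(1 - w)^{2} - \theta = 2 A \geq 0$, and $u \geq w$ with equality at $t = 0$.
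Replacing $u$ by $w$ and using \eqref{eq:phi2}, we obtain $W(0) - W(r) \geq \Phi(w(r))$.
This is non-negative by \eqref{eq:pos}, because $w(r) \leq 1 - \sqrt{\theta}$.

\emph{Necessity.}
Take $x \in (p, u^{*})$, and put $t_{0} := x - p$ and $D := (1 - x)^{2} - \theta > 0$.
For small $\varepsilon > 0$, define $\ell > 0$ by $(\tau - x) \varepsilon + \sigma \ell = D$, and let
\begin{equation}\label{eq:ex}
f := \mathbf{1}_{(-p, t_{0}]} + \frac{\tau - x}{\varepsilon} \mathbf{1}_{(t_{0}, t_{0} + \varepsilon)} + \frac{\sigma}{\ell} \mathbf{1}_{(t_{0}, t_{0} + \ell)}.
\end{equation}
This is a unimodal density with $m = t_{0}$ and $2 A(t_{0}) = D$.
For $0 \leq t \leq t_{0}$ we have
$$
F(t) = p + t, \qquad 2 B(t) = (p + t)^{2}, \qquad 2 A(t) = (1 - p - t)^{2} - \theta.
$$
So $f$ has the prescribed $p$ and $\rho$, and $W(0) - W(t_{0}) = \Phi(x)$ by \eqref{eq:der} and \eqref{eq:phi1}.
Moreover, $t_{0} < q \leq t_{0} + \varepsilon$, and $A$ and $B$ remain bounded on $[t_{0}, q]$ as $\varepsilon \to 0$.
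By \eqref{eq:der}, therefore, $\DV \to \Phi(x)$.
If $\Phi(u^{*}) < 0$, we can choose $x$ with $\Phi(x) < 0$, and then $\DV < 0$ for small $\varepsilon$.
\end{proof}

The density \eqref{eq:ex} with $\theta = 0$ also proves the optimality of $K$ asserted after Theorem~\ref{thm:1}.
By reflection, let $p < \tau$ and $p \leq \frac{1}{2}$.
For this density $\rho = 1$, and $\alpha = 0$ on $[0, t_{0}]$.
Letting $\varepsilon \to 0$ and then $x \downarrow p$, we see from \eqref{eq:key} that $\DV / \DE \to p(1 - p)/N(0) = K$.

In the example after Theorem~\ref{thm:2}, we have $p = \frac{1}{2}$ and $\tau = \frac{2}{3}$.
If $\frac{5}{9} \leq \rho < 1$, then $u^{*} = \frac{2}{3}$ and $\Phi(u^{*}) = \frac{7}{432} (\rho - \frac{199}{252})$.
If $\rho < \frac{5}{9}$, then \eqref{eq:phi2}, with $v^{2} \leq \frac{4}{9}$ in the integral, gives $\Phi(u^{*}) \leq -\frac{\rho}{48} + \frac{\rho}{54} < 0$.

\begin{proof}[Proof of Theorem~\ref{thm:3}]
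In both parts, $\rho = 1$ and $B(t) - A(t) = t - \Ex[Z] = t$.

(i) Since $\tau - F = S - \sigma$, we obtain from \eqref{eq:der}
$$
-\tfrac{1}{2} (W - M^{2})'
= \tau (2F - \tau) A - \sigma (2S - \sigma) B
= \alpha + (B - A)(\tau - F)^{2}.
$$
By Lemma~\ref{lem:5}, this is non-negative for $t \geq 0$, whatever $\tau$ is.
This proves the assertion for $c \leq 0$, and reflection gives it for $c > 0$.

(ii) If $k_{1} = k_{2}$, both sides vanish.
By reflection we may assume $d := \tau - \sigma > 0$, so that $q > 0$.
The constant in the statement is $K^{*} := (6 - d^{2})/(6 - 3 d^{2})$.
Let $g := S - \sigma$ on $[0, q]$.
This function is convex and non-negative, with $g(0) = d/2$ and $g(q) = 0$.
Put $\delta := \int_{0}^{q} g \, dt = e - \sigma q > 0$.
Since $B(0) = A(0) = A(q) + e$, $M(0) = A(0)$, $M(q) = A(q) + \sigma q$ and $d + 2 \sigma = 1$, we have, by \eqref{eq:trunc},
\begin{equation}\label{eq:sym}
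\DV = d \Ex[Y^{2}] - (\sigma q + \delta)^{2} + 2 A(q) (d q - \delta), \qquad
\DE = \delta \{ 2 A(q) + 2 \sigma q + \delta \}.
\end{equation}
Rescale $Z$ so that $\delta = d^{2}/4$. We claim that
\begin{equation}\label{eq:three}
q \geq d, \qquad \Ex[Y^{2}] \geq \sigma q^{2} + \frac{d^{3}}{6}, \qquad A(q) \geq \frac{\sigma^{2} q}{d}.
\end{equation}
The graph of $g$ lies below its chord, so $\delta \leq d q/4$. This is the first inequality.
Next, $g_{0}(t) := (d - t)_{+}/2$ has the same integral over $[0, q]$ as $g$.
The difference $g - g_{0}$ vanishes at $0$, is convex on $[0, d]$, and is non-negative on $[d, q]$.
Hence there is a point $t_{1}$ such that $(t - t_{1})(g(t) - g_{0}(t)) \geq 0$ on $[0, q]$.
It follows that $\int_{0}^{q} t g \, dt \geq \int_{0}^{q} t g_{0} \, dt = d^{3}/12$, which gives the second inequality.
The third follows from Lemma~\ref{lem:5}, because $\alpha(q) = d A(q) - \sigma^{2} q$.

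Let
$$
\lambda := \frac{1 + K^{*}}{4} = \frac{3 - d^{2}}{6 - 3 d^{2}} < \frac{2}{3}.
$$
From \eqref{eq:sym}, \eqref{eq:three} and $d + \sigma = \tau$, we obtain
\begin{align*}
\DV - K^{*} \DE
&\geq \sigma (d - \sigma) q^{2} - 2 \lambda \sigma d^{2} q + 2 d A(q) (q - \lambda d) + d^{4} \left( \frac{1}{6} - \frac{\lambda}{4} \right) \\
&\geq \sigma \tau q (q - 2 \lambda d) + d^{4} \left( \frac{1}{6} - \frac{\lambda}{4} \right) \\
&\geq \sigma \tau d^{2} (1 - 2 \lambda) + d^{4} \left( \frac{1}{6} - \frac{\lambda}{4} \right).
\end{align*}
The last line is $0$, since
$$
\sigma \tau = \frac{1 - d^{2}}{4}, \qquad
1 - 2 \lambda = -\frac{d^{2}}{6 - 3 d^{2}}, \qquad
\frac{1}{6} - \frac{\lambda}{4} = \frac{1 - d^{2}}{4 (6 - 3 d^{2})}.
$$
Equality requires $q = d$ and $A(q) = \sigma^{2}$.
The first condition means that $g$ coincides with its chord, so $f = \frac{1}{2}$ on $(0, d)$.
Then $S(t) \geq (1 - t)_{+}/2$ for $t \geq d$, and the second condition turns this into an equality.
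Thus $Z$ is uniform on $(-1, 1)$.
Conversely, this distribution has $\delta = d^{2}/4$ and gives equality throughout \eqref{eq:three}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:4}]
By reflection we may assume $d := \tau - \sigma > 0$. Then $q > 0$ and $\kappa = \tau/\sigma$.
Put $\mu := A(0) = B(0)$.
We have $0 \leq Y \leq q$ and $\Pr(Y > 0) = \frac{1}{2}$.
Hence $q - e \geq e$, and the Cauchy--Schwarz inequality gives $\Va[Y] \geq e^{2}$.
By \eqref{eq:trunc} and $0 \leq e \leq \mu$,
$$
\DV \geq d e^{2} + 2 \tau (\mu - e) e - 2 \sigma \mu e = e (2 d \mu - e) \geq -(1 - 2 d)_{+} \, \mu^{2}.
$$
The conditional means of $L(Z)$ on $\{ Z > 0 \}$ and $\{ Z \leq 0 \}$ are $2 \tau \mu$ and $2 \sigma \mu$, so that $W(0) \geq d^{2} \mu^{2}$. Therefore
$$
\frac{W(q)}{W(0)} \leq 1 + \frac{(1 - 2 d)_{+}}{d^{2}}
= \max\left\{ 1, \frac{(1 - d)^{2}}{d^{2}} \right\}
= \max\left\{ 1, \frac{4}{(\kappa - 1)^{2}} \right\}.
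$$

To see that the factor is optimal, first let $Z$ be uniform on $\{ z : 1 - \varepsilon < |z| < 1 + \varepsilon \}$.
As $\varepsilon \to 0$, we have $q \to 1$, $W(0) \to d^{2}/4$ and $W(q) \to \sigma^{2}$.
So $W(q)/W(0) \to 4/(\kappa - 1)^{2}$.
Next, let $Z$ be uniform on $(-1, 1)$ with probability $1 - \varepsilon$, and uniform on $(-1/\varepsilon, 1/\varepsilon)$ with probability $\varepsilon$.
As $\varepsilon \to 0$, both $q$ and $\mu$ remain bounded, and by \eqref{eq:trunc} so does $\DV$.
On the other hand, $W(0) = \frac{1}{2} (\tau^{2} + \sigma^{2}) \Ex[Z^{2}] - \mu^{2} \to \infty$.
So $W(q)/W(0) \to 1$.
\end{proof}

Only the lemma remains.

\begin{proof}[Proof of Lemma~\ref{lem:5}]
On $J$, the functions $A$ and $B$ are positive. Put
$$
a := \frac{S^{2}}{2 A}, \qquad b := \frac{F^{2}}{2 B}, \qquad h := A (b - a) = \frac{\alpha}{2 B}.
$$
These functions are locally absolutely continuous on $J$, and almost everywhere
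\begin{equation}\label{eq:ab}
a' = \frac{S}{A} (a - f), \qquad
b' = \frac{F}{B} (f - b), \qquad
h' = \left( \frac{A F}{B} + S \right) (f - b).
\end{equation}
Let $x \in J$ and $x > m$.
Then $f(x) > 0$, and $S(x + y) \geq (S(x) - f(x) y)_{+}$ for $y \geq 0$.
Integrating in $y$, we get $A(x) \geq S(x)^{2}/(2 f(x))$, that is, $f(x) \geq a(x)$.
In the same way, $f(x) \geq b(x)$ for $x \in J$ with $x < m$.
Hence $f \geq \min\{ a, b \}$ on $J \setminus \{ m \}$.
Where $\alpha < 0$, this minimum is $b$.
By \eqref{eq:ab}, both $b$ and $h$ are therefore non-decreasing on every subinterval of $J$ on which $\alpha < 0$.

Now let $s < t$ be points of $J$ with $\alpha(t) < 0$.
If $\alpha$ had a zero in $[s, t]$, then for the largest such zero $s_{0}$ we would have $\alpha < 0$ on $(s_{0}, t]$, and so $0 = h(s_{0}) \leq h(t) < 0$, a contradiction.
Thus $\alpha < 0$ on $[s, t]$, and $b(s) \leq b(t)$.

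Finally, $\rho \geq 1$ means $\alpha(0) \geq 0$.
By what we have just proved, this implies $\alpha(t) \geq 0$ for all $t \geq 0$ in $J$.
To the right of $J$ we have $S = A = 0$, and so $\alpha = 0$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BGMP}
A.~K. Bera, A.~F. Galvao, G.~Montes-Rojas and S.~Y. Park.
Asymmetric Laplace regression: maximum likelihood, maximum entropy and quantile regression.
{\it Journal of Econometric Methods}, 5, 2016. doi:10.1515/jem-2014-0018.

\bibitem{GKV}
I.~Gijbels, R.~Karim and A.~Verhasselt.
On quantile-based asymmetric family of distributions: properties and inference.
{\it International Statistical Review}, 87(3):471--504, 2019.

\bibitem{KB}
R.~Koenker and G.~Bassett.
Regression quantiles.
{\it Econometrica}, 46(1):33--50, 1978.

\bibitem{KKP}
S.~Kotz, T.~J. Kozubowski and K.~Podg\'orski.
Maximum likelihood estimation of asymmetric Laplace parameters.
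{\it Annals of the Institute of Statistical Mathematics}, 54:816--826, 2002.

\bibitem{YHI}
N.~Yamaguchi, M.~Hori and Y.~Ideguchi.
Minimising the expectation value of the procurement cost in electricity markets based on the prediction error of energy consumption.
{\it Pacific Journal of Mathematics for Industry}, 10, 2018.

\bibitem{YYH}
N.~Yamaguchi, Y.~Yamaguchi and M.~Hori.
Inequality for the variance of an asymmetric loss.
arXiv:2301.00105, 2023.

\bibitem{YYN}
N.~Yamaguchi, Y.~Yamaguchi and R.~Nishii.
Minimizing the expected value of the asymmetric loss function and an inequality for the variance of the loss.
{\it Journal of Applied Statistics}, 48, 2021. doi:10.1080/02664763.2020.1761951; arXiv:1907.08369.

\end{thebibliography}

\end{document}
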